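# The Price of Equal Training Times in Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much progress does gradual adaptation lose by training equally long on every task? For smoothly changing linear regression tasks with a shared solution, Xu and Harish (2026) showed that the best common training time for $N$ tasks has order $1/N$. We determine how far task-dependent times can improve on that optimum. We construct analytic task paths in three dimensions on which every common time removes almost none of the error, while a task-dependent schedule removes almost all of it. If the zero-loss spaces rotate at speed at most $\ell$, the largest possible improvement factor is $\Theta(\min\{\ell,\sqrt N\}+\log^2N)$ in every dimension $d\ge3$, and $\Theta(\log^2N)$ in the plane. In the worst case, this improvement requires knowledge of future tasks: every online stopping rule, even a randomized one, loses a factor $\Omega(\sqrt N)$ on some path. Training for a fixed time of order $N^{-1/2}$ matches this bound without tuning.

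## 1 Introduction

A learner that follows a slowly changing sequence of tasks must decide how long to stay with each one. Xu and Harish (2026) studied this decision for $N$ regression tasks sampled along a smooth path, measuring progress by the decrease in squared distance to the shared solution set. When all tasks receive the same time, they proved that the optimal time is $\Theta(1/N)$ and that one fixed total budget comes within $o(1/N)$ of optimal progress. Appendix B reviews other earlier work.

Both statements compare equal-time schedules with one another. A learner can also dwell on some tasks and skip others. We ask: **How much more progress is possible when each task has its own training time, and can a learner obtain it without knowing the path in advance?**

Our first theorem shows that the difference can be nearly the entire error. Following a loop of tasks rotates the error inside the zero-loss space, and following the loop backward undoes the rotation. A learner that trains only on the forward loops accumulates these rotations until a single task can remove the error.

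Our second theorem gives the exact order of the largest improvement. Suppose that the initial error has unit length, the zero-loss spaces rotate at speed at most $\ell$, and no equal-time schedule makes progress above $p$. In dimension at least three, the largest progress of an unrestricted schedule has order
$$
\min\Big\{1,\ p\Big(\min\{\ell,\sqrt N\}+\log^2\min\{N,\ell/p\}\Big)\Big\}.
$$
In the plane, the term $\min\{\ell,\sqrt N\}$ is absent.

Our third theorem concerns learners that choose their times as tasks arrive. Their best worst-case guarantee is a fraction $\Theta(N^{-1/2})$ of optimal progress, and an untuned equal-time schedule attains it.

**Contributions.**

- We construct paths in $\mathbb R^3$ on which the optimally tuned $1/N$ rule makes arbitrarily little progress, while another schedule with total time independent of $N$ makes progress arbitrarily close to one.
- We prove matching upper and lower bounds on the gain from task-dependent times, jointly in $N$, $\ell$ and $p$, with constants independent of the dimension.
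- We show that a per-task time of order $N^{-1/2}$ is minimax optimal, up to constants, among all online rules.

## 2 Problem Setup

We use the linear model of Xu and Harish (2026) and drop the requirement that training times be equal.

### 2.1 Task paths and their speed

Task $t\in[0,1]$ has loss $\frac12(w-w^\star)^\top H(t)(w-w^\star)$ on $\mathbb R^d$. The matrices $H(t)$ are positive semidefinite, have constant rank, and are $C^3$ in $t$. We choose the unit of training time so that their positive eigenvalues lie in $[1/\kappa,1]$.

Let $P(t)$ be the orthogonal projector onto the zero-loss space $V(t)=\ker H(t)$. Put $Q(t)=I-P(t)$ and $\mathcal K=\bigcap_tV(t)$. The **speed** of the path is $\max_t\|\dot P(t)\|$, in operator norm. An **instance** is a path together with a unit initial error $v_0\in V(0)\cap\mathcal K^\perp$.

### 2.2 Schedules and learning progress

Write $H_j,P_j,Q_j,V_j$ for the values at $t_j=j/N$. A **schedule** is a vector $\mathbf s\in[0,\infty]^N$. Running gradient flow for time $s_j$ on task $j$ gives the errors and the progress
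$$
v_j=e^{-s_jH_j}v_{j-1},\qquad \mathcal P(\mathbf s)=1-\|v_N\|^2 .
$$
Time $0$ skips a task. Time $\infty$ fits it exactly, with update $P_j$.

Let $\mathcal P_{N,s}=\mathcal P(s,\dots,s)$. We compare
$$
\mathcal P^{\rm eq}_N=\max_{s\in[0,\infty]}\mathcal P_{N,s}
\qquad\text{and}\qquad
\mathcal P^{\rm opt}_N=\max_{\mathbf s\in[0,\infty]^N}\mathcal P(\mathbf s).
$$
The first is the optimum studied by Xu and Harish.

Constants $c,C>0$, and those in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$, depend only on $\kappa$. In all our examples the positive eigenvalues equal one, so their constants are absolute.

## 3 Task-Dependent Training Times in Linear Regression

We first construct a path that separates the two optima. We then determine how large the separation can be.

### 3.1 A path on which every equal time fails

**Theorem 1 (Separation in three dimensions).** *Let $T\ge1$ be an integer and $0<a\le1/(4T)$. There is an analytic instance in $\mathbb R^3$, with rank-one tasks and speed at most $2\pi^2T$, such that for every $N\ge T^2$:*

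*(i) $\mathcal P^{\rm eq}_N\le Ca^2T$.*

*(ii) For every $\tau\in[T^2,N]$, some schedule of total time at most $2\tau$ satisfies*
$$
\mathcal P(\mathbf s)\ge\sin^2(2\pi aT)\Big(1-a^2-\frac{CT}{\sqrt\tau}\Big).
$$

For $a=1/(4T)$, equal times make progress $O(1/T)$, whereas $\liminf_N\mathcal P_N^{\rm opt}\ge1-1/(16T^2)$. We describe the mechanism here and give the proof in Appendix A.3.

**Step 1. Move the feature along a circle of latitude.** Put $b=\sqrt{1-a^2}$ and
$$
n(\varphi)=(b\cos\varphi,\ b\sin\varphi,\ a),\qquad v_0=(-a,0,b).
$$
The task with Hessian $nn^\top$ has the tangent plane of the sphere at $n$ as its zero-loss space. Fitting densely sampled tasks moves the error by parallel transport. As with Foucault's pendulum, one circuit turns the error by $2\pi a$ within this plane.

**Step 2. Reverse after each circuit.** Define
$$
\varphi(t)=\pi\big(1-\cos 2\pi Tt\big),\qquad H(t)=n(\varphi(t))\,n(\varphi(t))^\top. \tag{1}
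$$
The feature makes $T$ forward circuits, each followed by a backward one.

**Step 3. Bound all equal-time schedules.** The vertical unit vector has residual $a$ on every task, so total time $\tau\ge1$ gives progress $O(a^2\tau)$. Under long training the forward and backward turns cancel, and progress is $O(a^2+a^2T^2/\tau)$. The smaller of these bounds is $O(a^2T)$.

**Step 4. Skip the backward circuits.** The turns now add up to $2\pi aT$. For $a=1/(4T)$, the error becomes horizontal, and one task on the last backward circuit removes almost all of it.

### 3.2 The largest possible improvement

Let $\Psi_d(N,\ell,p)$ be the supremum of $\mathcal P^{\rm opt}_N$ over instances in $\mathbb R^d$ with speed at most $\ell$ and $\mathcal P^{\rm eq}_N\le p$.

**Theorem 2 (The price of equal training times).** *Let $N\ge2$, $\ell\ge1$ and $0<p\le1/2$, and put $\Lambda=\log\min\{N,\ell/p\}$. Then*
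$$
\Psi_d(N,\ell,p)\asymp
\begin{cases}
\min\{1,\ p\Lambda^2\},& d=2,\\[1mm]
\min\big\{1,\ p\big(\Lambda^2+\min\{\ell,\sqrt N\}\big)\big\},& d\ge3.
\end{cases}
$$

Consequently, the worst-case ratio $\mathcal P_N^{\rm opt}/\mathcal P_N^{\rm eq}$ is $\Theta(\log^2N)$ in the plane and $\Theta(\log^2N+\min\{\ell,\sqrt N\})$ in higher dimensions. Order $\sqrt N$ is already reached when adjacent tasks differ by $O(N^{-1/2})$.

The theorem also covers a fixed path sampled increasingly densely. Uniformly in $N$, it gives
$$
\mathcal P_N^{\rm opt}\lesssim \min\big\{1,\ p\big(\ell+\log^2(1/p)\big)\big\}.
$$
For $d\ge3$ and all large $N$, this order is attained on a path that does not depend on $N$.

**Proof idea.** Each schedule defines a seminorm that measures its cost of following a moving target. Its progress is the squared seminorm of the constant target $v_0$. We decompose this target into differences of equal-time trajectories with times $1,\frac12,\frac14,\dots$.

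When the total time is at least $\ell^2$, each difference has seminorm $O(\sqrt p)$ under every schedule. Only $O(\Lambda)$ of these differences matter. All smaller total times together contribute $O(\sqrt{\ell p})$. In the plane, passing to angles removes this last contribution.

Theorem 1 and a planar path with a logarithmic angle profile give the matching lower bounds. Appendices A.4 and A.5 contain the proofs.

## 4 Scope of the Improvement

The schedule in Theorem 1 is built with knowledge of the path. We now consider learners that lack this knowledge.

An **online rule with lookahead $k$** chooses $s_j$ from $N$, $v_0$, the matrices $H_i$ with $i\le j+k$, and private randomness. Already with $k=0$, this includes stopping rules based on observed losses, gradients or progress.

**Theorem 3 (A square-root law for online rules).**

*(i) For every instance, every $N$, and every $s\in(0,\infty)$,*
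$$
\mathcal P^{\rm opt}_N\le\Big(\sqrt{2\kappa/s}+\sqrt{Ns}\Big)^2\,\mathcal P_{N,s}.
$$
*In particular, $s=\sqrt{2\kappa/N}$ gives $\mathcal P_{N,s}\ge\mathcal P^{\rm opt}_N/(4\sqrt{2\kappa N})$.*

*(ii) For integers $T\ge7$ and $N\ge T^2$, there is a finite family of $C^\infty$ instances in $\mathbb R^{2T+2}$, each with speed at most $CT$ and*
$$
\mathcal P^{\rm opt}_N\ge1-\frac CT-\frac{CT^4}{N^2},
$$
*such that every online rule with lookahead $\lfloor N/(4T)\rfloor$ has expected progress at most $C/T$ on some member.*

Take $T=\lfloor c\sqrt N\rfloor$. The best fraction of $\mathcal P_N^{\rm opt}$ that an online rule can guarantee over all instances is then $\Theta(N^{-1/2})$, even with lookahead of order $\sqrt N$.

**Proof idea.** Part (i) uses the same seminorm with a single equal-time trajectory. For part (ii), each stage of the path has a fixed first half, after which a coin is tossed. The path either advances to a new direction with a positive turn or returns to its previous direction with a negative turn. In hindsight, one skips the returning stages. An online rule must decide how to train on the first half before seeing the coin, and error left behind is lost to later stages whenever the path advances. A potential argument shows that the rule accumulates no more rotation than a random walk (Appendix A.6).

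## 5 Discussion

The $1/N$ law identifies the best equal time on a fixed path. The resulting schedule is within logarithmic factors of all schedules when the path is planar or has bounded speed. On faster paths in three or more dimensions, the allocation of time can matter by a factor proportional to the speed. When nothing is known about the path, $N^{-1/2}$ is a minimax scale, and adaptive stopping does not improve the order of the guarantee.

These results concern distance-based progress in noiseless linear regression. We have not optimized the dependence on $\kappa$. The online lower bound uses a dimension that grows with $T$, and we leave open whether a fixed dimension suffices.

## Appendix A Proofs and Technical Details

**Contribution and relation to existing tools.** Parallel transport of a moving kernel is classical (Kato, 1950; Avron et al., 2012), and Xu and Harish use it to analyze long training. Converting an oscillation into net motion through holonomy is a known idea in control (Brockett, 1989). In one dimension, our dyadic argument is a version of the embeddings $\dot B^{1/2}_{2,1}\subset V_2\subset\dot B^{1/2}_{2,\infty}$ between Besov spaces and functions of bounded 2-variation (Bergh and Peetre, 1974). The logarithm is the standard unbounded member of the last space.

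The main new steps are Lemma 4, which handles noncommuting tasks and arbitrary times with dimension-free constants, and the constructions for Theorems 1 and 3(ii). The proofs below do not rely on any cited result.

### A.1 The tracking cost of a schedule

Fix a schedule and put $A_j=e^{-s_jH_j}$ and $D_j=(I-A_j^2)^{1/2}$. For any sequence, write $\Delta g_j=g_j-g_{j-1}$.

A *target* is a sequence $g_1,\dots,g_N\in\mathbb R^d$, with the convention $g_0=0$. Define its tracker $z$ and its cost $[g]$ by
$$
z_0=0,\qquad f_j=g_j-z_{j-1},\qquad z_j=z_{j-1}+(I-A_j)f_j,\qquad [g]^2=\sum_{j=1}^N\|D_jf_j\|^2 .
$$
The cost is a seminorm. Both $z$ and $[g]$ depend only on the vectors $Q_jg_j$.

For the constant target $g_j=v_0$ we have $z_j=v_0-v_j$, and telescoping gives
$$
[v_0]^2=\mathcal P(\mathbf s). \tag{2}
$$
Call a target *normal* if $\Delta g_j\in\operatorname{ran}Q_j$ for every $j$.

**Lemma 1 (Three tracking bounds).**

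*(a) $[g]^2+\|g_N-z_N\|^2\le\big(\sum_j\|\Delta g_j\|\big)^2$.*

*(b) $[g]^2\le4\sum_j\langle g_j,(I-A_j)g_j\rangle\le4\sum_j\|Q_jg_j\|^2$.*

*(c) If $g$ is normal and $A_j=I-\delta Q_j$ for all $j$, where $0<\delta\le1$, then*
$$
[g]^2+2\|g_N-z_N\|^2\le\frac4\delta\sum_j\|\Delta g_j\|^2 .
$$

*Proof.* Put $\bar f_j=g_j-z_j$. Then $\bar f_0=0$, $f_j=\bar f_{j-1}+\Delta g_j$, and $\bar f_j=A_jf_j$. In particular, $\|\bar f_j\|^2=\|f_j\|^2-\|D_jf_j\|^2$.

(a) The square root of the left side is a seminorm in $g$. If $g$ has only one nonzero increment, telescoping shows that this seminorm equals the length of that increment. Apply the triangle inequality.

(b) Consider one coordinate in an eigenbasis of $A_j$, with eigenvalue $\rho\in[0,1]$. There $z'=\rho z+(1-\rho)g$ and $f=g-z$. Since $f^2\le2g^2+2z^2$,
$$
2(z'^2-z^2)+(1-\rho^2)f^2=(1-\rho)\big(2g^2-2z^2+(1-\rho)f^2\big)\le4(1-\rho)g^2 .
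$$
Sum over the coordinates and then over $j$.

(c) We have $\|D_jf_j\|^2\ge\delta\|Q_jf_j\|^2$. Normality gives
$$
\|f_j\|^2-\|\bar f_{j-1}\|^2\le2\langle Q_jf_j,\Delta g_j\rangle\le\tfrac12\|D_jf_j\|^2+\tfrac2\delta\|\Delta g_j\|^2 .
$$
Substitute $\|f_j\|^2=\|\bar f_j\|^2+\|D_jf_j\|^2$ and sum. ∎

**Corollary 1 (Comparison with a reference path).** *Suppose $H_j=Q_j$ and all times equal $s\in(0,\infty]$. Put $\delta=1-e^{-s}$. For any $r_0,\dots,r_N\in\mathbb R^d$, let*
$$
\mathcal E=\|r_0-v_0\|+\sum_j\|P_j\Delta r_j\|+2\Big(\frac1\delta\sum_j\|\Delta r_j\|^2\Big)^{1/2}.
$$
*Then*
$$
\sqrt{\mathcal P_{N,s}}\le\mathcal E+2\Big(\delta\sum_j\|Q_jr_j\|^2\Big)^{1/2}.
$$
*If $r_j\in V_j$ for all $j$, then also $\|v_N-r_N\|\le\mathcal E$.*

*Proof.* Split the target $r_j-v_0$ into $r_0-v_0+\sum_{i\le j}P_i\Delta r_i$ and the normal target $\sum_{i\le j}Q_i\Delta r_i$. By Lemma 1(a) and (c), both its cost and its final residual are at most $\mathcal E$. The first claim follows from $[v_0]\le[r-v_0]+[r]$ and Lemma 1(b).

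If all $Q_jr_j$ vanish, the tracker of $r-v_0$ is $v_j-v_0$. Its final residual is therefore $r_N-v_N$. ∎

### A.2 Equal-time trajectories and the square-root guarantee

**Lemma 2 (Equal-time estimates).** *Let $x_0=v_0,x_1,\dots,x_N$ be the errors under the common time $s\in(0,\infty)$. Then $x-v_0$ is normal, and*
$$
\sum_j\|\Delta x_j\|^2\le s\,\mathcal P_{N,s},\qquad \sum_j\|Q_jx_j\|^2\le\frac{\kappa}{2s}\,\mathcal P_{N,s}.
$$
*If $s\le1$ and the speed is at most $\ell$, then $\mathcal P_{N,s}\le8\kappa^2\ell^2/(Ns)$.*

The last estimate is the tail bound of Xu and Harish with its dependence on the path made explicit.

*Proof.* Normality holds because $I-e^{-sH_j}$ has range $\operatorname{ran}Q_j$. For $\lambda\in[1/\kappa,1]$, the factor $\rho=e^{-s\lambda}$ satisfies
$$
(1-\rho)^2\le s(1-\rho^2),\qquad \rho^2\le\frac\kappa{2s}(1-\rho^2).
$$
Apply these inequalities in an eigenbasis of each $H_j$ and sum to obtain the two displayed bounds.

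Next, $Q_0x_0=0$, and
$$
\|Q_jx_{j-1}\|\le\|Q_{j-1}x_{j-1}\|+\ell/N,\qquad \|Q_jx_j\|\le e^{-s/\kappa}\|Q_jx_{j-1}\|.
$$
For $s\le1$, summing a geometric series gives $\|Q_jx_{j-1}\|\le2\kappa\ell/(Ns)$. Finally, $\mathcal P_{N,s}\le2s\sum_j\|Q_jx_{j-1}\|^2$. ∎

*Proof of Theorem 3(i).* Fix any schedule $\mathbf s$, and let $x$ be as in Lemma 2. By (2), Lemma 1(b) and Lemma 1(a),
$$
\sqrt{\mathcal P(\mathbf s)}\le[x]+[x-v_0]\le2\Big(\sum_j\|Q_jx_j\|^2\Big)^{1/2}+\Big(N\sum_j\|\Delta x_j\|^2\Big)^{1/2}.
$$
Insert the bounds of Lemma 2. ∎

### A.3 Proof of the separation theorem

Use the path (1). Its speed is at most $2\pi^2T$, and $\mathcal K=\{0\}$ because the vectors $n(\varphi)$ span $\mathbb R^3$. Consecutive sampled angles differ by at most $\eta=2\pi^2T/N$.

Define
$$
R(\varphi)=\cos(a\varphi)\,(-a\cos\varphi,-a\sin\varphi,b)+\sin(a\varphi)\,(-\sin\varphi,\cos\varphi,0).
$$
Direct calculation gives
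$$
R(0)=v_0,\qquad R(\varphi)\perp n(\varphi),\qquad R'(\varphi)=-b\sin(a\varphi)\,n(\varphi).
$$
Let $\Pi_\psi$ project onto $n(\psi)^\perp$, so that $\|\Pi_\psi n(\varphi)\|\le|\psi-\varphi|$. If $\varphi,\psi\in[0,\Theta]$ and $a\Theta\le\pi/2$, integrating $R'$ yields
$$
\|R(\psi)-R(\varphi)\|\le|\psi-\varphi|\sin a\Theta,\qquad
\|\Pi_\psi(R(\psi)-R(\varphi))\|\le|\psi-\varphi|^2\sin a\Theta. \tag{3}
$$

**Equal times.** Let $s>0$ and $\delta=1-e^{-s}$. Corollary 1 with the constant reference $r_j=(0,0,1)$ gives
$$
\sqrt{\mathcal P_{N,s}}\le2a+2a\sqrt{N\delta}.
$$
With $r_j=R(\varphi(t_j))$, and (3) for $\Theta=2\pi$, it gives
$$
\sqrt{\mathcal P_{N,s}}\le2\pi a\Big(N\eta^2+2\eta\sqrt{N/\delta}\Big)\lesssim a+\frac{aT}{\sqrt{N\delta}},
$$
because $N\ge T^2$. Use the first bound when $N\delta\le T$ and the second otherwise. This proves Theorem 1(i).

**Forward circuits only.** We may assume that $\sqrt\tau/T$ exceeds a large absolute constant, since otherwise (ii) is trivial. In particular, $N\ge2T$ and $\eta$ is small.

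Give time $\tau/N$ to every task with $t_j\in[k/T,(k+\frac12)/T]$ for some $k\in\{0,\dots,T-1\}$. Skip the other tasks, except one chosen below. Assign to each trained task the lifted angle $\varphi(t_j)+2\pi k$. Starting from $0$, these angles are nondecreasing, have gaps at most $2\eta$, and end within $\eta$ of $2\pi T$. The sum of their squared gaps is at most $4\pi\eta T\lesssim T^2/N$.

Apply Corollary 1 to the trained tasks, with reference $R$ evaluated at the lifted angles. Here $\delta\ge\tau/(2N)$. Put $\sigma=\sin(2\pi aT)$ and use (3) with $\Theta=2\pi T$. The error $v$ after the last forward circuit satisfies
$$
\|v-R(2\pi T)\|\lesssim\sigma\Big(\frac{T^2}N+\frac T{\sqrt\tau}+\eta\Big)\lesssim\frac{\sigma T}{\sqrt\tau}.
$$

The last backward circuit contains a task with $|\varphi-\pi/2|\le\eta$. For this task,
$$
\langle n(\varphi),R(2\pi T)\rangle=ab(1-\cos\varphi)\cos(2\pi aT)+\sigma b\sin\varphi\ge\sigma b\cos\eta .
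$$
Training on it for time $\tau$ makes progress
$$
(1-e^{-2\tau})\langle n(\varphi),v\rangle^2\ge\sigma^2\big(1-a^2-CT/\sqrt\tau\big).
$$
The total time is at most $2\tau$, which proves Theorem 1(ii). ∎

### A.4 Upper bounds on the improvement

Lemmas 3–5 hold for every schedule and do not involve $v_0$.

**Lemma 3 (Length of a trajectory).** *Let $y_j=A_jy_{j-1}$ for $j=1,\dots,n$, with any tasks in any order. Put $q=\|y_0\|^2-\|y_n\|^2$, and suppose $\sum_{j=2}^n\|Q_j-Q_{j-1}\|\le\omega$. Then*
$$
\sum_j\|\Delta y_j\|\lesssim\sqrt q+\omega\|y_0\|.
$$

*Proof.* Put $\delta_j=1-e^{-s_j}$ and $b_j=\|Q_jy_{j-1}\|$. Concavity of $1-e^{-s}$ gives $\kappa^{-1}\delta_jQ_j\preceq I-A_j\preceq\delta_jQ_j$. Hence
$$
\|\Delta y_j\|\le\delta_jb_j,\qquad \sum_j\delta_jb_j^2\le\kappa q,\qquad
b_{j+1}\le\Big(1-\frac{\delta_j}\kappa\Big)b_j+\|Q_{j+1}-Q_j\|\,\|y_0\|.
$$
Summing the last inequality shows that, for every $i$,
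$$
\sum_{j\ge i}\delta_jb_j\le\kappa\big(b_i+\omega\|y_0\|\big). \tag{4}
$$

If $\sum_j\delta_j\le1$, Cauchy–Schwarz bounds the length by $\sqrt{\kappa q}$. Otherwise choose $k$ with $1\le\sum_{j\le k}\delta_j\le2$. The first $k$ steps have total length at most $\sqrt{2\kappa q}$, and some $i\le k$ has $b_i^2\le\kappa q$. Apply (4) at this $i$. ∎

For $m\ge1$, define
$$
E_m(g)=m\sum_j\|\Delta g_j\|^2+\frac1m\sum_j\|Q_jg_j\|^2 .
$$
A normal target satisfies $\|g_j\|^2-\|g_{j-1}\|^2\le2\langle Q_jg_j,\Delta g_j\rangle$. Summing gives
$$
\max_j\|g_j\|^2\le E_m(g). \tag{5}
$$

**Lemma 4 (One time scale).** *Suppose the speed is at most $\ell$, where $\ell\ge1$, and let $m$ be an integer with $1\le m\le N/\ell^2$. Every normal target satisfies $[g]^2\lesssim E_m(g)$.*

*Proof.* Write $E=E_m(g)$ and $h_j=Q_jg_j$, so that $[h]=[g]$. By (5), $\|\Delta h_j\|\le\|\Delta g_j\|+(\ell/N)\sqrt E$. Since $m\ell^2\le N$, this gives $E_m(h)\le4E$.

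Partition the tasks into at most $N/m$ consecutive blocks, each of length between $m$ and $2m$. For a block $J$, set
$$
b_J=\|h_{\min J}\|+\sum_{j\in J,\ j>\min J}\|\Delta h_j\|,\qquad B^2=\sum_Jb_J^2 .
$$
Then
$$
\max_{j\in J}\|h_j\|\le b_J\le\min_{j\in J}\|h_j\|+2\sum_{j\in J}\|\Delta h_j\|,
$$
and Cauchy–Schwarz gives $B^2\lesssim E$. Within a block the projectors have total variation at most $\omega=2m\ell/N$. Moreover,
$$
\omega\sum_Jb_J\le\omega\sqrt{N/m}\,B\le2B. \tag{6}
$$

Fix a block, number its tasks $1,\dots,n$, and put $\Phi=A_n\cdots A_1$. If the tracker enters the block at $z$, it leaves at
$$
z'=\Phi z+\zeta,\qquad \zeta=\sum_{j=1}^nA_n\cdots A_{j+1}(I-A_j)h_j .
$$
Its run is the sum of two runs. The first starts at $z$ with target zero and has squared cost $q_J=\|z\|^2-\|\Phi z\|^2$. The second starts at zero with target $h$. By Lemma 1(a), its cost is at most $b_J$, and $\|\zeta\|\le2b_J$. Therefore
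$$
[g]^2\le2\sum_Jq_J+2B^2. \tag{7}
$$

To bound the interaction between the two runs, traverse the block backward: set $y_n=\Phi z$ and $y_{j-1}=A_jy_j$. Then
$$
\langle\Phi z,\zeta\rangle=\sum_j\langle y_j-y_{j-1},h_j\rangle.
$$
With $S=\Phi^\top\Phi$, the backward run reduces squared length by $z^\top(S-S^2)z$. This is at most $z^\top(I-S)z=q_J$, since $(I-S)^2\succeq0$. Lemma 3 now gives
$$
|\langle\Phi z,\zeta\rangle|\lesssim b_J\big(\sqrt{q_J}+\omega\|z\|\big).
$$

Let $Z$ be the largest norm of the tracker at a block boundary. Expanding $\|z'\|^2$ yields
$$
\|z'\|^2\le\|z\|^2-\tfrac12q_J+Cb_J^2+C\omega b_JZ .
$$
Summing up to the boundary that attains $Z$, and using (6), gives $Z^2\lesssim B^2+BZ$. Thus $Z\lesssim B$. Summing over all blocks gives $\sum_Jq_J\lesssim B^2$, and (7) completes the proof. ∎

**Lemma 5 (Summing over time scales).** *Suppose the speed is at most $\ell$, where $1\le\ell\le\sqrt N$. Let $g$ be a target. Assume that for each real $m\in[1,N]$ there is a normal target $r^m$ with*
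$$
m\sum_j\|\Delta r^m_j\|^2+\frac1m\sum_j\|Q_j(g_j-r^m_j)\|^2\le\epsilon_m^2. \tag{8}
$$
*Then*
$$
[g]\lesssim\sqrt\ell\,\epsilon_{N/\ell}+\sum_{1\le2^k\le N/\ell^2}\epsilon_{2^k}.
$$

*Proof.* Put $M=N/\ell$, and let $n=2^K$ be the largest power of two not exceeding $N/\ell^2$. Then $n\le M\le2\ell n$. Decompose
$$
g=(g-r^1)+\sum_{k=0}^{K-1}\big(r^{2^k}-r^{2^{k+1}}\big)+(r^n-r^M)+r^M .
$$
Lemma 1(b) gives $[g-r^1]\le2\epsilon_1$. Lemma 1(a) gives $[r^M]\le\sqrt{N/M}\,\epsilon_M=\sqrt\ell\,\epsilon_M$. For $m\le m'$, assumption (8) implies
$$
E_m(r^m-r^{m'})\le2\epsilon_m^2+2(m'/m)\,\epsilon_{m'}^2. \tag{9}
$$
Apply Lemma 4 and (9) to each remaining difference. ∎

**Arbitrary dimension.** Consider an instance with speed at most $\ell$ and $\mathcal P_N^{\rm eq}\le p$. Let $x^m$ be its trajectory under the common time $1/m$. By Lemma 2, (8) holds for $g=v_0$ and $r^m=v_0-x^m$, with
$$
\epsilon_m=C\min\big\{\sqrt p,\ \ell\sqrt{m/N}\big\}.
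$$
Among the powers of two in $[1,N]$, at most $1+\log_2\min\{N,\ell^2/p\}\lesssim\Lambda$ satisfy $\ell^2m/N\ge p$. The other values of $\epsilon_m$ form a geometric series with sum $O(\sqrt p)$. Thus
$$
\sum_{1\le2^k\le N}\epsilon_{2^k}\lesssim\sqrt p\,\Lambda. \tag{10}
$$

If $\ell\le\sqrt N$, Lemma 5 and (2) give $\mathcal P_N^{\rm opt}\lesssim p(\ell+\Lambda^2)$. If $\ell>\sqrt N$, Theorem 3(i) gives $\mathcal P_N^{\rm opt}\lesssim p\sqrt N$. Together with $\mathcal P_N^{\rm opt}\le1$, this proves the upper bound in Theorem 2 for $d\ge3$.

**The plane.** For $d=2$, the tasks of an instance have rank one. Let $n=2^K$ be the largest power of two not exceeding $N$, and write
$$
v_0=(v_0-r^1)+\sum_{k<K}\big(r^{2^k}-r^{2^{k+1}}\big)+r^n .
$$
By (8), $\|Q_j(v_0-r_j^1)\|\le\epsilon_1$ and $\|r_j^n\|\le\sqrt2\,\epsilon_n$. Bounding the differences by (5) and (9), and then using (10), we obtain
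$$
\max_j\|Q_jv_0\|\le C\sqrt p\,\Lambda.
$$
If the right side is at least $\sin(\pi/8)$, then $p\Lambda^2\gtrsim1$ and there is nothing to prove. Otherwise each line $V_j$ makes an angle $\theta_j\in[-\pi/8,\pi/8]$ with $v_0$.

Fix a schedule. Let $\rho_j$ be the eigenvalue of $A_j$ on $V_j^\perp$, let $\psi_j$ be the angle of $v_j$, and put $\beta_j=\theta_j-\psi_{j-1}$. Then $\psi_0=0$ and
$$
\tan(\theta_j-\psi_j)=\rho_j\tan\beta_j .
$$
By induction, $v_j\ne0$, $|\psi_j|\le\pi/8$ and $|\beta_j|\le\pi/4$.

Write $\theta_j-\psi_j=\tilde\rho_j\beta_j$ with $\tilde\rho_j\in[0,1]$, taking $\tilde\rho_j=\rho_j$ if $\beta_j=0$. Since $\arctan'\ge1/2$ on $[0,1]$, we have $1-\tilde\rho_j\ge(1-\rho_j)/2$. Hence
$$
\mathcal P(\mathbf s)\le\sum_j(1-\rho_j^2)\beta_j^2\le4\sum_j(1-\tilde\rho_j^2)\beta_j^2 .
$$
The last sum is the squared cost of the scalar target $\theta$ on the one-dimensional path $H\equiv1$, under the times $-\log\tilde\rho_j$. That path has speed zero.

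Let $\psi_j^m$ be the angle of $x_j^m$. Because $\|x_j^m\|^2\ge1-p\ge1/2$,
$$
|\Delta\psi^m_j|\lesssim\|\Delta x^m_j\|,\qquad|\theta_j-\psi^m_j|\lesssim\|Q_jx^m_j\|.
$$
So (8) holds on the scalar path for the target $\theta$ and the approximations $\psi^m$, with the same $\epsilon_m$ up to a constant. Lemma 5 with speed bound one, followed by (10), gives $\mathcal P(\mathbf s)\lesssim p\Lambda^2$. ∎

### A.5 Matching lower bounds

**The logarithmic term.** For a small absolute constant $c$, set
$$
h=\max\Big\{\frac1N,\frac{\sqrt p}\ell\Big\},\qquad
\varepsilon=c\min\Big\{\sqrt p,\frac1\Lambda\Big\},\qquad
\theta(t)=\varepsilon\log\frac{1+h}{1+h-t}.
$$
Let $u(\alpha)=(\cos\alpha,\sin\alpha)$, $H(t)=I-u(\theta(t))u(\theta(t))^\top$ and $v_0=u(0)$. The speed is $\varepsilon/h\le\ell$.

Since $e^{\Lambda/2}\le1/h\le e^\Lambda$ and $\Lambda\ge\log2$, we have $\varepsilon\Lambda/2\le\theta(1)\le2\varepsilon\Lambda\le1$. Fitting only the last task gives
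$$
\mathcal P_N^{\rm opt}\ge\sin^2\theta(1)\gtrsim\min\{1,p\Lambda^2\}.
$$

Now fix a common time $s>0$ and put $\delta=1-e^{-s}$. Apply Corollary 1 with $r_j=u(\vartheta_j)$, where
$$
\vartheta(t)=\min\big\{\theta(t),\ \varepsilon\log^+\big((1+h)N\delta\big)\big\},\qquad\vartheta_j=\vartheta(t_j).
$$
Here $r_0=v_0$. The function $\vartheta$ increases only where $1+h-t\ge1/(N\delta)$, so
$$
\sum_j\|\Delta r_j\|^2\le\sum_j(\Delta\vartheta_j)^2\le\frac1N\int_0^1\vartheta'(t)^2\,dt\le\varepsilon^2\delta .
$$
At all but at most one index, either $\Delta r_j=0$ or $r_j\in V_j$. In the latter case $\|P_j\Delta r_j\|=1-\cos\Delta\vartheta_j$. Hence $\sum_j\|P_j\Delta r_j\|\le\varepsilon+\varepsilon^2$.

Finally, $N(1+h-t_j)\ge N-j+1$ implies
$$
\delta\sum_j\|Q_jr_j\|^2\le\varepsilon^2\delta\sum_{i\ge1}\Big(\log^+\frac1{\delta i}\Big)^2\le\varepsilon^2\int_0^1\log^2x\,dx=2\varepsilon^2 .
$$
Therefore $\mathcal P_N^{\rm eq}\le C\varepsilon^2\le p$ when $c$ is small.

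**The speed term.** Put $X=\min\{\ell,\sqrt N\}$ and $T=\lfloor cX\rfloor$, for a small absolute constant $c$. If $T=0$, then $X\lesssim\Lambda^2$ and the planar example suffices. Otherwise apply Theorem 1 with
$$
\tau=N,\qquad a=\min\big\{1/(4T),\ c\sqrt{p/T}\big\}.
$$
The speed is at most $\ell$, we have $\mathcal P_N^{\rm eq}\le p$, and
$$
\mathcal P_N^{\rm opt}\ge\tfrac12(4aT)^2\gtrsim\min\{1,pX\}.
$$

Both examples extend to higher dimensions by appending coordinates on which $H$ and $v_0$ vanish. Taking the better example completes the proof of Theorem 2. ∎

### A.6 The lower bound for online rules

**Twisted arcs.** Let $\operatorname{Rot}(\alpha)$ denote counterclockwise rotation of $\mathbb R^2$. Given orthonormal vectors $\mathbf e,\mathbf a,\mathbf b$ and a twist $\epsilon\in[-\frac12,\frac12]$, define, for $\varphi\in[0,\pi/2]$,
$$
u=\cos\varphi\,\mathbf a+\sin\varphi\,\mathbf b,\qquad h=\epsilon\sin2\varphi,\qquad w=\sqrt{1-h^2}\,\mathbf e+h\,u',
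$$
$$
F_\epsilon(\varphi)=[\,w\ \ u\,]\operatorname{Rot}(\epsilon\sin^2\varphi).
$$
The two columns of $F_\epsilon$ are orthonormal, and
$$
F_\epsilon(0)=[\mathbf e\ \mathbf a],\qquad F_\epsilon(\pi/2)=[\mathbf e\ \mathbf b]\operatorname{Rot}(\epsilon).
$$
The *arc from $\mathbf a$ to $\mathbf b$ with twist $\epsilon$* consists of the tasks $H=I-F_\epsilon F_\epsilon^\top$.

Since $\langle w,u'\rangle=h=(\epsilon\sin^2\varphi)'$, we have $F_\epsilon^\top F_\epsilon'=0$. Thus, for every $\epsilon$, the matrix $F_\epsilon(\varphi+\beta)^\top F_\epsilon(\varphi)-I$ vanishes to second order at $\beta=0$. Also, $F_\epsilon(0)$ does not depend on $\epsilon$. Smoothness on the compact parameter set gives
$$
\big\|F_\epsilon(\varphi+\beta)^\top F_\epsilon(\varphi)-\operatorname{diag}(1,\cos\beta)\big\|\lesssim|\epsilon|\beta^2,\qquad
\|F_\epsilon(\varphi)-F_0(\varphi)\|\lesssim|\epsilon|\varphi. \tag{11}
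$$

**The random path.** Put $\varepsilon=\pi/T\le1/2$ and $m=\lfloor N/(2T)\rfloor$. Take an orthonormal basis $\mathbf e,\mathbf a_0,\mathbf b_1,\mathbf c_1,\dots,\mathbf b_T,\mathbf c_T$, and set $v_0=\mathbf e$. Draw independent fair signs $\sigma_1,\dots,\sigma_T$, and define
$$
\mathbf a_k=\begin{cases}\mathbf c_k,&\sigma_k=+1,\\ \mathbf a_{k-1},&\sigma_k=-1.\end{cases}
$$
Stage $k$ follows the arc from $\mathbf a_{k-1}$ to $\mathbf b_k$ with twist zero, and then the arc from $\mathbf b_k$ to $\mathbf a_k$ with twist $\sigma_k\varepsilon$.

Each arc occupies an interval of length $m/N$. On this interval, $\varphi$ follows a rescaled copy of one fixed smooth nondecreasing profile, equal to $0$ on the first half and to $\pi/2$ near the end. After stage $T$ the path is constant.

The path is $C^\infty$ and has speed $O(T)$. Its common kernel is trivial: the kernels at the ends of the first arc intersect in $\mathbb R\mathbf e$, and $\mathbf e$ does not lie in the kernel at the middle of a twisted arc.

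Let $x_k=[\mathbf e\ \mathbf a_k]^\top v_{2mk}\in\mathbb R^2$. Every update has the form $\rho I+(1-\rho)P_j$. The error entering stage $k$ is therefore orthogonal to $\mathbf b_k$ and $\mathbf c_k$. Its component orthogonal to $\mathbf e$ and $\mathbf a_{k-1}$ is orthogonal to every kernel of that stage and is only rescaled. Consequently,
$$
x_k=M_{\sigma_k}x_{k-1},\qquad M_\pm=[\mathbf e\ \mathbf a_k]^\top\Phi_\pm[\mathbf e\ \mathbf a_{k-1}],
$$
where $\Phi_\pm$ is the product of the stage's updates on the branch $\sigma_k=\pm1$. The constant tasks after stage $T$ preserve $x_T$, so
$$
\mathcal P(\mathbf s)\le1-\|x_T\|^2. \tag{12}
$$

**Lemma 6 (One stage).** *Suppose the times on the two branches agree on the first arc. Then there are $y_\pm\in[0,1]$ such that, with $\Gamma=2-y_+-y_-$,*
$$
\big\|M_\pm-\operatorname{Rot}(\pm\varepsilon)\operatorname{diag}(1,y_\pm)\big\|\lesssim\varepsilon\sqrt\Gamma. \tag{13}
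$$
*Moreover, every $x=(\xi,\nu)$ with $\|x\|\le1$ satisfies*
$$
\|x\|^2-\|M_\pm x\|^2\lesssim\Gamma\nu^2+\varepsilon^2. \tag{14}
$$

*Proof.* First suppose that each task is either skipped or fitted exactly. On each branch, list the initial frame $F$ of the stage, the frames of the fitted tasks, and the final frame. Since $P_j=FF^\top$, the matrix $M_\pm$ is $\operatorname{Rot}(\pm\varepsilon)$ times the product of the contractions $F_{\rm next}^\top F_{\rm previous}$ over consecutive frames.

If the twist is replaced by zero, each factor becomes $\operatorname{diag}(1,\chi)$ with $\chi\in[0,1]$. Let $y_\pm$ be the product of these numbers $\chi$. There are two kinds of factors.

- A factor within one arc, with parameter gap $\beta_i$, has $\chi=\cos\beta_i$. By (11), the twist changes it by $O(\varepsilon\beta_i^2)$.
- One factor joins the two arcs. Let the last listed frame on the first arc have parameter $\pi/2-\gamma$. This is the same on both branches. Let the first listed frame on the second arc have parameter $\gamma_\pm$. Then $\chi=\cos\gamma\cos\gamma_+$ on the positive branch and $\chi=\cos(\gamma-\gamma_-)$ on the negative branch. By (11), the twist changes this factor by $O(\varepsilon\gamma_\pm)$.

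Let $S_\pm$ be the sum of the squares of all angles in these cosines on the given branch. The angles have absolute value at most $\pi/2$, and their absolute values sum to at most $3\pi/2$, so $S_\pm\lesssim1$. The inequality $\cos\beta\le e^{-\beta^2/2}$ gives $y_\pm\le e^{-S_\pm/2}$. Hence $S_\pm\lesssim1-y_\pm\le\Gamma$. Also,
$$
\gamma_+\le\sqrt{S_+},\qquad \gamma_-\le\gamma+|\gamma-\gamma_-|\le\sqrt{S_+}+\sqrt{S_-}.
$$
The error in a product of contractions is at most the sum of the errors in its factors. As $\Gamma\le2$, this proves (13) in the present case.

For general times, $e^{-s_jH_j}$ is the mean of the update that fits task $j$ with probability $1-e^{-s_j}$ and skips it otherwise. Make these choices independently across tasks, using the same choices for both branches on the first arc. Average the estimate just proved, replace $y_\pm$ by their means, and use concavity of the square root. This proves (13) in general.

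The left side of (14) is a positive-semidefinite quadratic form, so it suffices to bound it on the coordinate vectors. At $(0,1)$, (13) bounds it by $C(\Gamma+\varepsilon\sqrt\Gamma)\lesssim\Gamma+\varepsilon^2$.

At $(1,0)$, it equals the progress from $\mathbf e$ over the stage followed by an exact fit of the stage's last task. Let $w_j\in V_j$ be the vector $w$ of task $j$. By (2), this progress is $[\mathbf e]^2=[\mathbf e-w]^2$. The sequence $w_j$ starts at $\mathbf e$ and has total variation $O(\varepsilon)$, so Lemma 1(a) bounds the progress by $C\varepsilon^2$. ∎

**Progress of an online rule.** Condition on the rule's private randomness and on $\sigma_1,\dots,\sigma_{k-1}$. The lookahead equals $\lfloor m/2\rfloor$, and each arc is constant on its first half. Thus $x_{k-1}=(\xi,\nu)$ is determined, the times in stage $k$ depend only on $\sigma_k$, and they agree on the first arc. Lemma 6 applies.

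By (13), the second coordinate of $x_k$ is
$$
\nu_\pm=y_\pm\nu\pm\varepsilon\xi+O\big(\varepsilon\sqrt\Gamma+\varepsilon^2\big).
$$
Square and average over the sign. Using $y_\pm^2\le y_\pm$ and $|y_+-y_-|\le\Gamma\le2$, we obtain
$$
\frac{\nu_+^2+\nu_-^2}2\le\Big(1-\frac\Gamma2\Big)\nu^2+C\varepsilon|\nu|\sqrt\Gamma+C\varepsilon^2
\le\Big(1-\frac\Gamma4\Big)\nu^2+C'\varepsilon^2 .
$$
Write $\nu_k$ for the second coordinate of $x_k$, and $\Gamma_k$ for the value of $\Gamma$ in stage $k$. Since $\nu_0=0$, taking expectations and summing gives
$$
\sum_{k=1}^T\mathbb E\big[\Gamma_k\nu_{k-1}^2\big]\lesssim T\varepsilon^2.
$$
Now (12) and (14) imply
$$
\mathbb E\,\mathcal P(\mathbf s)\lesssim T\varepsilon^2\lesssim1/T. \tag{15}
$$

**Progress in hindsight.** Among the first $T-1$ stages, skip those with $\sigma_k=-1$ and fit every task in the other $J$ stages. Parameter gaps are $O(1/m)$, so by (11) each fitted stage acts as $\operatorname{Rot}(\varepsilon)+O(1/m)$. The error after stage $T-1$ lies in $\operatorname{span}(\mathbf e,\mathbf a_{T-1})$, and its $\mathbf e$-coordinate is $\cos(J\pi/T)+O(T^2/N)$.

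In stage $T$, fit only the last task of the first arc. Its kernel is $\operatorname{span}(\mathbf e,\mathbf b_T)$, so only the $\mathbf e$-coordinate survives.

Since $\mathbb E(J-T/2)^2=T/4$, the event $|J-T/2|\le\sqrt T$ has probability at least $3/4$. On this event $|\cos(J\pi/T)|\le\pi/\sqrt T$, and hence
$$
\mathcal P_N^{\rm opt}\ge1-C/T-CT^4/N^2 .
$$
Take the family of paths in this event. By (15), the expected progress of any online rule, averaged over the family, is $O(1/T)$. Some member attains at most this average, which proves Theorem 3(ii). ∎

## Appendix B Related Work

Xu and Harish (2026) introduced the model and the progress criterion used here. Their scaling theorems, including the one for nonlinear networks, optimize a time shared by all tasks. Their counterexample changes the evaluation criterion. Our examples keep their distance criterion and satisfy their linear-regression assumptions, so the $1/N$ law holds on each fixed path we construct. The gap comes entirely from the restriction to equal times.

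Continual linear regression is commonly analyzed through products of projections (Evron et al., 2022). For random task orders, Levinstein et al. (2025) improve a logarithmic factor in the loss bound by replacing fixed regularization with an increasing schedule. Karpel and Soudry (2026) determine the optimal fixed step size in a high-dimensional random-design model. Mori et al. (2025) derive task-selection protocols by optimal control in a teacher–student model. We instead compare with the best schedule on the same task sequence. To our knowledge, the worst-case value of this ratio has not been determined before, for equal times or for online rules.

Related mechanisms appear in other problems. Li et al. (2022) give an example in which gradient noise drives a persistent rotation along a fixed zero-loss manifold. In Theorem 1 the rotation is deterministic and comes from the motion of the tasks. Logarithmic losses also occur in worst-case bounds for successive relaxation (Oswald, 1994). Those bounds compare one sweep with a spectral quantity, whereas Theorem 2 compares two classes of schedules from the same initial error.
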